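\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\T{{\sf T}}
\def\KL{{\rm KL}}
\def\cl{c_{[l]}}
\def\cu{c_{[u]}}
\def\nl{n_{[l]}}
\def\nun{n_{[u]}}
\def\cA{\mathcal{A}}
\def\cW{\mathcal{W}}

\title{Limits of Graph-Based Semi-Supervised Learning\\ on High Dimensional Non-Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Centered graph regularization (Mai and Couillet, 2020) nearly attains the Bayes error on high dimensional isotropic Gaussian mixtures. Non-Gaussian noise can make the Bayes error much smaller, which suggests room for improvement. We prove that, below a constant number of samples per dimension, no method based on pairwise distances obtains any of this gain: the optimal error of such methods is exactly the Gaussian one. It can be close to $1/2$ on data that a simple supervised rule classifies almost perfectly. The proof rests on a general lower bound. The Gaussian Bayes error cannot be beaten under noise with arbitrarily dependent entries, provided the noise has a Gaussian component, has a controlled operator norm, and is otherwise Gaussian up to a vanishing mean square error per entry.
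\end{abstract}

\section{Introduction}

Graph-based semi-supervised learning first replaces the data by a graph of similarities, then spreads the known labels over that graph. Much work has gone into the choice of the graph and of the propagation rule. In high dimensions this choice matters. Laplacian regularization draws almost nothing from unlabelled data (Mai and Couillet, 2018), whereas the centered regularization of Mai and Couillet (2020) comes very close to the Bayes error of the isotropic Gaussian mixture, computed by Lelarge and Miolane (2019).

This near optimality is known only for Gaussian data. Mai and Couillet (2020, Section~5.2) expect their method to keep its advantage for noise with general independent entries, since distances still concentrate. But the benchmark then moves. The difficulty of the problem is governed by the Fisher information of the noise, which at fixed variance is smallest for the Gaussian law and can be arbitrarily large. It is natural to ask whether a better kernel, a learned graph or a nonlinear propagation rule could collect this extra information.

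We answer for all such methods at once, with no restriction on computation. The learner may apply any function to the exact pairwise distances and the labels, and may know the law of the noise. We show that its best error is still the Gaussian one, as long as the number of samples per dimension stays below a constant that depends on the noise.

Section~\ref{sec:background} recalls the known limits. Section~\ref{sec:lower} identifies the obstacle and states our main tool, Theorem~\ref{th:robust}. That theorem extends the lower bound of Lelarge and Miolane to dependent, approximately Gaussian noise, at every sample ratio. Section~\ref{sec:analysis} determines the optimal error of graph-based methods and gives an example where it is nearly that of a random guess although the problem is easy. It also shows that some bound on the sample ratio is necessary. Related results are discussed in Section~\ref{sec:discussion}, and the proofs are in the appendices.

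\medskip
\noindent\textit{Notations:} $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $g$ and $G$ denote a standard Gaussian variable and a matrix of independent such variables. Scalar functions act entrywise. Limits are taken as $p\to\infty$, and constants $C$ do not depend on $p$.

\section{Background}
\label{sec:background}

\subsection{Graph-Based Methods}

\begin{assumption}
\label{ass:data}
The samples are $x_i=y_i\mu+z_i\in\RR^p$, $1\le i\le n$, or in matrix form $X=y\mu^\T+Z$. The labels $y_i$ are independent uniform signs, $\mu$ is uniform on the sphere $\|\mu\|^2=\lambda>0$, and $y,\mu,Z$ are independent. The first $\nl$ labels, written $y_{[l]}$, are observed, and the other $\nun$ are not. We have $\nl/p\to\cl>0$ and $\nun/p\to\cu>0$, and we set $c_0=\cl+\cu$.
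\end{assumption}

The \emph{error} of a classifier is the expected fraction of unlabelled points that it misclassifies. We call a classifier \emph{graph-based} if it is a possibly randomized function of $y_{[l]}$ and of the distances $\|x_i-x_j\|$, and we write $R^{\rm graph}_p$ for the infimum of the error over these classifiers.

Centered regularization is an example. It forms the weights $w_{ij}=h(\|x_i-x_j\|^2/p)$ and the matrix $\hat W=PWP$, with $P=I_n-1_n1_n^\T/n$. It then thresholds $(\alpha I-\hat W_{[uu]})^{-1}\hat W_{[ul]}f_{[l]}$, where $f_{[l]}$ is the centered label vector. The class also contains Laplacian and higher order regularization, eigenvector methods, Laplacian support vector machines with radial kernels, and any algorithm run on a nearest neighbour graph.

\subsection{Optimal Performance on Gaussian Data}

Let $M(q)=\E\tanh(q+\sqrt q\,g)$, and consider the equations
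\begin{equation}
\label{eq:fixed}
q=\frac{\lambda^2s}{1+\lambda s},\qquad s=\cl+\cu M(q).
\end{equation}

\begin{theorem}[Lelarge and Miolane, 2019]
\label{th:LM}
Equations \eqref{eq:fixed} have a unique solution $q_*\ge0$. Under Assumption~\ref{ass:data} with $Z=G$, the smallest error of a classifier based on $(X,y_{[l]})$ converges to
\[
R_*(\lambda,\cl,\cu)=\Phi(-\sqrt{q_*}).
\]
\end{theorem}

The original statement reveals each label independently. The two versions are equivalent, because the optimal error is monotone in the number of labels and $q_*$, being unique, is continuous in the parameters.

Mai and Couillet (2020, Appendix~D) show that, on Gaussian data, centered regularization reaches $R_*$ once $\cu$ is multiplied by $M(q_*)(1+q_*)/q_*$. They find numerically that this factor is at most about $1.168$.

\section{Lower Bound for Nearly Gaussian Noise}
\label{sec:lower}

\subsection{Problem Identification}

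Distances do not change when the data are rotated. If $O$ is an independent Haar orthogonal matrix, a graph-based classifier can therefore be computed from
\begin{equation}
\label{eq:rotate}
XO=y(O^\T\mu)^\T+ZO.
\end{equation}
The vector $O^\T\mu$ is uniform on its sphere and independent of $(Z,O)$. So \eqref{eq:rotate} satisfies Assumption~\ref{ass:data} with noise $ZO$, whose entries are no longer independent.

One would like to say that $ZO$ is indistinguishable from $G$, but this is false. For instance, let $Z$ have i.i.d.\ standardized entries with light tails and third moment $m_3\ne0$. Then $p^{-3/2}\sum_{i<j}(z_i^\T z_j)^3$ has mean $\binom n2m_3^2/\sqrt p$ and standard deviation $O(n)$, so it separates the two laws.

What we can prove, in Proposition~\ref{prop:rotation}, is that $ZO$ can be coupled with $G$ at Frobenius distance $o(p)$. This looks far too coarse. The signal $y\mu^\T$ has norm of order $\sqrt p$, so the coupling error may be much larger than the signal. In terms of information, the noise is controlled up to $o(p^2)$ nats, while the labels contain only $O(p)$.

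\subsection{Statement of the Bound}

The next theorem shows that this coarse control is nevertheless enough.

\begin{theorem}
\label{th:robust}
Let Assumption~\ref{ass:data} hold with $Z=Z^\circ+\sqrt t\,G$, where $t\in(0,1)$ is fixed and $G$ is independent of $Z^\circ$. Suppose that $Z^\circ$ can be coupled with a standard Gaussian matrix $G^\circ$ so that, for some constant $C_0$,
\begin{equation}
\label{eq:hyp}
\E\big\|Z^\circ-\sqrt{1-t}\,G^\circ\big\|_F^2=o(p^2),\qquad
\E\big(\|Z^\circ\|-C_0\sqrt p\big)_+=o(\sqrt p).
\end{equation}
Then every classifier based on $(X,y_{[l]})$ has error at least $R_*(\lambda,\cl,\cu)-o(1)$. This remains true if the classifier is also given a function $T_0$ of $Z^\circ$ taking $e^{o(p^2)}$ values.
\end{theorem}

No independence, symmetry or smoothness is required of $Z^\circ$, and $\lambda,\cl,\cu$ are arbitrary. The theorem is sharp in two respects.
\begin{itemize}
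\item The bound $o(p^2)$ cannot be replaced by $\delta p^2$ for any $\delta>0$. Gaussian noise of variance slightly below one would then be allowed, and it has a smaller Bayes error.
\item The Gaussian component cannot be dropped. Let $Z$ be a Gaussian matrix with entries rounded to multiples of $1/p$. Then \eqref{eq:hyp} holds with $t=0$. Yet the first coordinate of $x_i$ equals $y_i\mu_1$ modulo $1/p$, so one label suffices to classify every point.
\end{itemize}

\section{Performance Analysis}
\label{sec:analysis}

\subsection{Optimal Error of Graph-Based Methods}

\begin{assumption}
\label{ass:noise}
Let $t\in(0,1)$, let $\zeta$ be a bounded centered variable of variance $1-t$, and let $\varrho$ be the density of $\zeta+\sqrt t\,g$, with $g$ independent of $\zeta$. The entries of $Z$ are independent. For some $\kappa\in[0,1)$, those of $\lfloor\kappa p\rfloor$ columns are standard Gaussian, and all the others have density $\varrho$.
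\end{assumption}

The main case is $\kappa=0$, where the entries are i.i.d. The density may be skewed or multimodal. Every non-Gaussian standardized finite mixture of normal laws with a common variance is allowed. Since $t<1$, the ratio $\ell=\varrho/\varphi$ has bounded derivatives, and we set
\[
\Lambda=\tfrac16\|\ell'''\|_\infty\Big(\int|x|^3\varrho(x)\,dx+\E|g|^3\Big).
\]

\begin{proposition}
\label{prop:rotation}
Under Assumption~\ref{ass:noise} there is $c_1>0$, with $c_1\ge\kappa/(2\Lambda)$, such that if $n/p\to c_0\in(0,c_1)$, then $ZO$ can be coupled with $G$ so that $\E\|ZO-G\|_F^2=o(p^2)$.
\end{proposition}

Together with Theorem~\ref{th:robust}, this gives the lower bound in the following result.

\begin{theorem}
\label{th:graph}
Let Assumptions~\ref{ass:data} and~\ref{ass:noise} hold. There is $c_\star>0$, depending only on $\varrho$ and $\kappa$ and satisfying $c_\star\ge\kappa/(2\Lambda)$, such that for all $\lambda>0$ and $\cl+\cu<c_\star$,
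\[
\lim_{p\to\infty}R_p^{\rm graph}=R_*(\lambda,\cl,\cu).
\]
For every $\varepsilon>0$, a polynomial time graph-based classifier has limiting error at most $R_*+\varepsilon$.
\end{theorem}

In this range, the benchmark used by Mai and Couillet is thus the right one for graph-based methods well beyond Gaussian data. No graph or propagation rule does better on these data than centered regularization does on Gaussian data with about $17\%$ more unlabelled points.

For $\kappa=0$, the constant $c_\star$ given by our proof is small. For $\kappa>0$ it can be large: if $\zeta$ is a fixed variable scaled by $a\to0$, then $\Lambda=O(a^3)$.

\subsection{Cost of Discarding the Coordinates}

Let $\psi=-\varrho'/\varrho$, and let $J=\int\psi^2\varrho$ be the Fisher information. We have $J>1$, since $\varrho$ has unit variance and is not Gaussian. A learner who sees the coordinates can apply $\psi$ to them. This device is standard in spiked matrix models (Krzakala et al., 2016; Perry et al., 2018), and we record what it gives here.

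\begin{proposition}
\label{prop:score}
Let Assumptions~\ref{ass:data} and~\ref{ass:noise} hold with $\kappa=0$, and let $\theta=\nl^{-1}\sum_{i\le\nl}y_i\psi(x_i)$. The error of the rule $x\mapsto{\rm sign}(\theta^\T\psi(x))$ converges to $\Phi(-\sqrt{q_J})$, where $q_J=\cl J^2\lambda^2/(1+\cl J\lambda)$.
\end{proposition}

The gap with Theorem~\ref{th:graph} can be as large as possible.

\begin{corollary}
\label{cor:gap}
For every $\varepsilon>0$ there are $\varrho,\lambda,\cl,\cu$, with i.i.d.\ noise, such that for all large $p$ every graph-based classifier has error at least $1/2-\varepsilon$, while the supervised rule of Proposition~\ref{prop:score} has error at most $\varepsilon$.
\end{corollary}

\subsection{Many Samples per Dimension}

With enough samples, the distances allow one to find a suitable system of axes. The formula of Theorem~\ref{th:graph} then fails.

\begin{proposition}
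\label{prop:large}
Let Assumptions~\ref{ass:data} and~\ref{ass:noise} hold with $\kappa=0$. For all $\lambda$ and $\cu$,
\[
\limsup_{\cl\to\infty}\ \limsup_{p\to\infty}R_p^{\rm graph}\le\Phi(-\sqrt{J\lambda}).
\]
\end{proposition}

Since $q_*<\lambda<J\lambda$, a bound on the sample ratio is necessary in Theorem~\ref{th:graph} for every such noise.

\section{Further Discussion}
\label{sec:discussion}

\subsection{Related Results}

The closest lower bound is Theorem~\ref{th:LM}. Later analyses of the same problem, such as those of Nguyen and Couillet (2023) and Gu and Obuchi (2024), also take the noise to be Gaussian. For rank-one estimation, information limits have been studied under noise with independent entries (Krzakala et al., 2016) and under rotationally invariant noise (Barbier, Camilli, Mondelli and Xu, 2024; Chen et al., 2026). The matrix $ZO$ has dependent entries and is rotationally invariant on one side only. Theorem~\ref{th:robust} needs neither structure. The Wasserstein continuity of smoothed entropies (Polyanskiy and Wu, 2016) uses a hypothesis like \eqref{eq:hyp}, but here it controls mutual information only up to $o(p^2)$. We need $o(p)$.

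Bubeck and Ganguly (2018) prove that Gram matrices with log-concave entries are universal in total variation, off the diagonal, when $p\gg n^3$ up to logarithms. For $n$ proportional to $p$, Barbier, Camilli, Ko and Okajima (2024) argue that the denoising of such matrices has a universal phase, which ends when the factors can be recovered. Propositions~\ref{prop:rotation} and~\ref{prop:large} agree with that picture.

\subsection{Origin of the Tools}

Randomly rotating the data, as in \eqref{eq:rotate}, is the usual first step in lower bounds for invariant learners (Ng, 2004; Ghosh et al., 2026). The proof of Theorem~\ref{th:robust} uses the derivative of mutual information in non-Gaussian noise (Guo et al., 2005), the revelation of a few labels to reduce posterior correlations (Montanari, 2008), and derivatives with respect to a side channel (M\'easson et al., 2009). Its repeated conditioning is in the spirit of the weak regularity lemma (Frieze and Kannan, 1999). The new step is to condition on singular subspaces of the score of the noise, and to use both factors of the signal to offset the growth of that score.

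The proof of Proposition~\ref{prop:rotation} removes one column at a time, as in the decimation scheme of Camilli and M\'ezard (2023). It also uses the failure of Cram\'er's theorem in free probability, due to Bercovici and Voiculescu (1995).

\section{Concluding Remarks}

On isotropic mixtures with a limited number of samples per dimension, graph-based methods meet the Gaussian limit even when the noise is far from Gaussian. The loss can be almost total, and it occurs when the data are reduced to distances. Going further requires transforming the coordinates before the graph is built.

We have not located the exact ratio at which Theorem~\ref{th:graph} stops holding. By Theorem~\ref{th:robust}, any extension of Proposition~\ref{prop:rotation} to larger ratios extends it accordingly. The rule behind Proposition~\ref{prop:large} searches over the orthogonal group, and we do not know whether a polynomial time graph-based method can beat $R_*$ at any fixed ratio.

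\appendix

\section{Proof of Theorem~\ref{th:robust}}

\subsection{Main Idea}

We move the signal $S=y\mu^\T$ gradually from a Gaussian observation to the true one. The mutual information changes at a rate bounded by $|\E\langle\hat S,V\rangle|$, where $\hat S$ is the posterior mean and $V$ is the difference between the score of the noise and the Gaussian score. We need this rate to be small compared with $p$.

By \eqref{eq:hyp}, $V$ is close to a matrix of rank $o(p)$. The true $y$ and $\mu$ are nearly orthogonal to its singular subspaces, since they are independent of the noise. If their posterior means are not, then revealing these subspaces improves the estimates. Revealing them changes $V$, so we repeat the operation $K$ times, each time using up a variance $t/(2K)$ of the Gaussian component. The norm of $V$ may grow by a factor $\sqrt K$. In a typical round, however, the relative projections of \emph{both} posterior means are $O(K^{-1/2})$. The rate is therefore $O(p/\sqrt K)$.

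\subsection{Detailed Arguments}

Fix an integer $K$. Constants $C$ do not depend on $K$, while $o(\cdot)$ terms may. Every density that we differentiate is a Gaussian convolution of a law with finite second moment, and the signal is bounded. This justifies the differentiations and integrations by parts below.

\paragraph{Step 1: summaries of the noise.}
Let $B(u)$, $0\le u\le t$, be $Z^\circ$ plus an independent standard matrix Brownian motion, with $B(t)=Z$. The path $B$ is independent of $(y,\mu)$. Set
\[
\sigma_u^2=1-t+u,\qquad \delta=\frac t{2K},\qquad u_k=\frac t2+k\delta\quad(0\le k\le K).
\]
Starting from $T_0$, we construct variables $T_k$, each of which determines the previous one. The variable $T_k$ will be a function of $(B(u))_{u\le u_k}$ with $e^{o(p^2)}$ values.

Suppose $T_k$ is built, with $k<K$. For $u>u_k$, let $\pi_u(\cdot\,|\,T_k)$ be the conditional density of $B(u)$, and define
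\[
s_k(u)=-\nabla\log\pi_u(B(u)\,|\,T_k),\qquad V_k(u)=s_k(u)-\frac{B(u)}{\sigma_u^2},\qquad V_k=V_k(u_{k+1}).
\]
For $u_k<u\le u'$, the increment $B(u')-B(u)$ is Gaussian and independent of $(B(u),T_k)$. The convolution identity for scores and Tweedie's formula give
\[
s_k(u')=\E[s_k(u)\,|\,B(u'),T_k],\qquad \E[B(u)\,|\,B(u'),T_k]=B(u')-(u'-u)s_k(u').
\]
Combining them,
\begin{equation}
\label{eq:mart}
V_k(u')=\frac{\sigma_u^2}{\sigma_{u'}^2}\,\E[V_k(u)\,|\,B(u'),T_k].
\end{equation}
In particular $\E\|V_k(u)\|_F^2$ is nonincreasing in $u$.

Let $D_k(u)$ be the relative entropy of the law of $B(u)$ given $T_k$ with respect to that of $\sigma_uG$, averaged over $T_k$. De Bruijn's identity reads $D_k'(u)=-\frac12\E\|V_k(u)\|_F^2$. Conditioning on $T_k$ raises the relative entropy by at most the entropy $H(T_k)$. By convexity of relative entropy and \eqref{eq:hyp},
\[
D_k(u_k)\le\frac{\E\|Z^\circ-\sqrt{1-t}\,G^\circ\|_F^2}{2u_k}+H(T_k)=o(p^2).
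\]
Integrating over $[u_k,u_{k+1}]$ gives
\begin{equation}
\label{eq:frob}
\E\|V_k\|_F^2\le 2D_k(u_k)/\delta=o(p^2).
\end{equation}
We also have $s_k(u_{k+1})=\delta^{-1}\E[B(u_{k+1})-B(u_k)\,|\,B(u_{k+1}),T_k]$ and $\sigma^2_{u_{k+1}}\ge1/2$. Jensen's inequality, the Gaussian tail of $\|G\|$ and \eqref{eq:hyp} then yield
\begin{equation}
\label{eq:op}
\E\big(\|V_k\|-C\sqrt{Kp}\big)_+=o(\sqrt p).
\end{equation}

Choose $e_p\to0$ with $e_p\ge1/p$ and $\E\|V_k\|_F^2\le e_pp^2$. Let $r=\lceil\sqrt{e_p}\,p\rceil=o(p)$ and $\omega=e_p^{1/4}$. The $n\times r$ matrices with orthonormal columns have an $\omega$-net, in operator norm, of size at most $(3/\omega)^{nr}$, and likewise for $p\times r$. Round the top $r$ left and right singular vectors of $V_k$ to elements $L_k$ and $R_k$ of these nets, and set
\[
T_{k+1}=(T_k,L_k,R_k).
\]
Since $r(n+p)\log(3/\omega)=o(p^2)$, this completes the induction. The $(r+1)$th singular value of $V_k$ is at most $\|V_k\|_F/\sqrt r$, so
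\begin{equation}
\label{eq:lowrank}
\E\big\|V_k-L_kL_k^\T V_kR_kR_k^\T\big\|\le\frac{\E\|V_k\|_F}{\sqrt r}+4\omega\,\E\|V_k\|=o(\sqrt p).
\end{equation}

\paragraph{Step 2: a side channel.}
To pass from mutual information to classification error, we add a few noisy labels. Fix a small $\varepsilon>0$. Let ${\sf h}(x)$ be the entropy of a random sign with mean $x$, so that
\[
{\sf h}(x)=\log2-\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.
\]
A signed measure on $[0,1]$ that annihilates ${\sf h}(\rho\,\cdot)$ for all $\rho\in[0,1]$ has vanishing even moments, and so is zero. These functions therefore span a dense subspace of $C[0,1]$. Hence there are $\rho_1=1$, $\rho_2,\dots,\rho_m\in[0,1]$ and reals $a_j$ with
\begin{equation}
\label{eq:approx}
\sup_{|x|\le1}\Big||x|-\sum_{j=1}^ma_j{\sf h}(\rho_jx)\Big|\le\varepsilon .
\end{equation}

Let $\tau$ range over the cube $\mathcal Q=[0,\varepsilon/m]^m$. Each unlabelled point independently receives a \emph{hint} of type $j$ with probability $\tau_j$, and no hint with the remaining probability. A hint of type $j$ consists of $j$ and of $y_i$ multiplied by an independent sign of mean $\rho_j$.

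For $\alpha\in[0,\pi/2]$ and a fresh Gaussian matrix $G'$, let $\mathcal F_k$ be generated by
\[
\sin\alpha\;S+Z,\qquad\cos\alpha\;S+G',\qquad y_{[l]},\qquad\text{the hints},\qquad T_k .
\]
Let $I_k(\alpha,\tau)$ be the mutual information between $(y,\mu)$ and $\mathcal F_k$. Write $\hat y_k,\hat\mu_k,\hat S_k$ for the conditional means given $\mathcal F_k$. Then
\[
\hat S_k=\hat y_k\hat\mu_k^\T+\Sigma_k,\qquad \Sigma_k={\rm Cov}(y,\mu\,|\,\mathcal F_k).
\]
Let $\mathcal F_k^{-i}$ omit the hint information of point $i$, and let $b_{k,i}=\E[y_i\,|\,\mathcal F_k^{-i}]$.

Both $I_k$ and $\E\|\hat\mu_k\|^2$ are affine in the hint probabilities of each single point. Their derivatives in $\tau_j$ are thus sums over $i$ of the effect of giving point $i$ a hint of type $j$ instead of none. For the mutual information,
\begin{equation}
\label{eq:exit}
\partial_{\tau_j}I_k=\sum_{i>\nl}\big[\E\,{\sf h}(\rho_jb_{k,i})-{\sf h}(\rho_j)\big].
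\end{equation}
A hint of type $1$ reveals $y_i$. With $\mu^{(i)}=\E[\mu\,|\,\mathcal F_k^{-i},y_i]$, we get
\[
\partial_{\tau_1}\E\|\hat\mu_k\|^2=\sum_{i>\nl}\E\big\|\mu^{(i)}-\E[\mu^{(i)}|\,\mathcal F_k^{-i}]\big\|^2 .
\]
Row $i$ of $\Sigma_k$ vanishes if $i$ is labelled, and otherwise equals ${\rm Cov}(y_i,\mu^{(i)}|\,\mathcal F_k)$. By Cauchy--Schwarz, and since conditioning reduces the mean variance, its mean squared norm is at most the $i$th term above. Integrating in $\tau_1$,
\begin{equation}
\label{eq:pin}
\int_{\mathcal Q}\E\|\Sigma_k\|_F^2\,d\tau\le\lambda\qquad\text{for all }\alpha.
\end{equation}

\paragraph{Step 3: interpolation.}
Consider the observation $\beta S+Z$, and let $\pi_\beta$ be its density given all the other observations. Then $\partial_\beta\pi_\beta=-{\rm div}(\pi_\beta\hat S_k)$, and $-\nabla\log\pi_\beta$ is the conditional mean of $s_k(t)=Z+V_k(t)$. The mutual information depends on $\beta$ only through the entropy of $\pi_\beta$. Integrating by parts, its derivative in $\beta$ is $\E\langle\hat S_k,Z+V_k(t)\rangle$. Since $\E\langle S,Z\rangle=0$ and $\beta S+Z$ is observed,
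\[
\E\langle\hat S_k,Z\rangle=\E\langle S,\beta S+Z\rangle-\beta\,\E\|\hat S_k\|_F^2=\beta\,\E\|S-\hat S_k\|_F^2 .
\]
The same computation applies to the Gaussian observation, without the term $V_k(t)$. For the amplitudes $(\sin\alpha,\cos\alpha)$ the two mean square errors cancel, and
\begin{equation}
\label{eq:deriv}
\partial_\alpha I_k=\cos\alpha\;\E\langle\hat S_k,V_k(t)\rangle=\sigma_{u_{k+1}}^2\cos\alpha\;\E\langle\hat S_k,V_k\rangle .
\end{equation}
The last equality follows from \eqref{eq:mart}, because $\hat S_k$ is a function of $(Z,T_k)$ and of variables independent of the path $B$.

By \eqref{eq:frob} and \eqref{eq:pin}, $\int_{\mathcal Q}\E|\langle\Sigma_k,V_k\rangle|\,d\tau=o(p)$ uniformly in $\alpha$. For the rank-one part of $\hat S_k$, use $\|\hat y_k\|\|\hat\mu_k\|\le\sqrt{n\lambda}$ with \eqref{eq:op} and \eqref{eq:lowrank}. Uniformly in $\alpha$ and $\tau$,
\begin{align}
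\E|\hat y_k^\T V_k\hat\mu_k|&\le C\sqrt{Kp}\;\E\big[\|L_k^\T\hat y_k\|\,\|R_k^\T\hat\mu_k\|\big]+o(p)\nonumber\\
&\le Cp\sqrt K\,\Big(\frac1n\E\|L_k^\T\hat y_k\|^2+\E\|R_k^\T\hat\mu_k\|^2\Big)+o(p).\label{eq:bilinear}
\end{align}
The matrices $L_k,R_k$ are $\mathcal F_{k+1}$-measurable and independent of $(y,\mu)$. By Jensen's inequality,
\[
\E\|L_k^\T\hat y_{k+1}\|^2\le\E\|L_k^\T y\|^2=r,\qquad
\E\|R_k^\T\hat\mu_{k+1}\|^2\le\E\|R_k^\T\mu\|^2=\lambda r/p .
\]
The bracket in \eqref{eq:bilinear} is therefore at most $2\Delta_k+o(1)$, where
\[
\Delta_k=\frac1n\E\|\hat y_{k+1}-\hat y_k\|^2+\E\|\hat\mu_{k+1}-\hat\mu_k\|^2 .
\]
For fixed $\alpha$ and $\tau$ the $\mathcal F_k$ increase with $k$. Martingale increments are orthogonal, so $\sum_{k<K}\Delta_k\le1+\lambda$. Averaging over $k$ and integrating \eqref{eq:deriv}, we obtain
\begin{equation}
\label{eq:MI}
\frac1K\sum_{k<K}\int_{\mathcal Q}\big|I_k(\pi/2,\tau)-I_k(0,\tau)\big|\,d\tau\le\frac{Cp}{\sqrt K}+o(p).
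\end{equation}

\paragraph{Step 4: classification error.}
Let $\chi$ be a smooth probability density supported in the interior of $\mathcal Q$. The Bayes error for $y_i$ given $\mathcal F_k^{-i}$ is $(1-\E|b_{k,i}|)/2$. Define its average
\[
\mathcal E_k(\alpha)=\int\chi(\tau)\,\frac1{\nun}\sum_{i>\nl}\frac{1-\E|b_{k,i}|}2\,d\tau .
\]
By \eqref{eq:approx}, \eqref{eq:exit} and an integration by parts in $\tau_j$,
\[
|\mathcal E_k(\pi/2)-\mathcal E_k(0)|\le\varepsilon+\frac1{2\nun}\sum_j|a_j|\,\|\partial_j\chi\|_\infty\int_{\mathcal Q}|I_k(\pi/2,\tau)-I_k(0,\tau)|\,d\tau .
\]
By \eqref{eq:MI}, the average over $k$ of the right-hand side is at most $\varepsilon+C_\varepsilon/\sqrt K+o(1)$.

At $\alpha=\pi/2$ the observations include $(X,y_{[l]},T_0)$. Every classifier in the theorem thus has error at least $\mathcal E_k(\pi/2)$, for each $k$.

At $\alpha=0$ the pair $(Z,T_k)$ is independent of everything else, and what remains is the Gaussian model with hints. With probability tending to one there are at most $2\varepsilon\nun$ hints, and replacing them by true labels can only help. Theorem~\ref{th:LM} gives
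\[
\mathcal E_k(0)\ge R_*\big(\lambda,\cl+2\varepsilon\cu,(1-2\varepsilon)\cu\big)-o(1).
\]
Let $p\to\infty$, then $K\to\infty$, then $\varepsilon\to0$. The continuity of $R_*$ concludes the proof. \qed

\section{Proof of Proposition~\ref{prop:rotation}}

We first show that enough Gaussian columns hide all the others. We then extract such columns from the Gaussian component of $\varrho$.

\begin{lemma}
\label{lem:chain}
Let $Z_k$ have $n=O(p)$ rows and independent entries, with $k$ columns of density $\varrho$ and $m$ standard Gaussian columns. Suppose $k+m\le p$ and $\limsup 2\Lambda n/m<1$. If $O$ is Haar of size $k+m$, then $Z_kO$ can be coupled with $G$ so that $\E\|Z_kO-G\|_F^2=o(p^2)$.
\end{lemma}

\begin{proof}
Keep $m$ fixed and let $D_k=\KL(Z_kO\,\|\,G)$, so that $D_0=0$. Let $H=\int\varrho\log\ell$ and $d=k+m$. Put $N=Z_kO$, and let $o^\T$ be the row of $O$ that multiplies a chosen non-Gaussian column. Given $o$, the vector $No$ is that column. The restriction of $N$ to $o^\perp$ is an independent copy of the model with $k-1$ in place of $k$. The chain rule gives
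\[
D_k+I(o;N)=nH+D_{k-1}.
\]
Apply the Donsker--Varadhan inequality to the function $\sum_i\log\ell((No)_i)$. With $v$ an independent uniform unit vector,
\[
I(o;N)\ge nH-\log\E\prod_{i\le n}\ell\big((Z_kv)_i\big).
\]
We have $\E\ell(g)=1$. For fixed $v$, Lindeberg's replacement argument bounds the mean of each factor by $1+\Lambda\sum_j|v_j|^3$. Hence
\[
D_k-D_{k-1}\le\log\E\exp\Big(\Lambda n\sum_j|v_j|^3\Big).
\]
Fix $\varepsilon>0$. At most $\varepsilon^{-2}$ coordinates of $v$ exceed $\varepsilon$ in modulus, so $\sum_j|v_j|^3\le\varepsilon+\max_{|A|\le\varepsilon^{-2}}\|v_A\|^2$. The moments of $\|v_A\|^2$ are at most those of $\chi^2_{|A|}/d$, which gives
\[
\E e^{\Lambda n\|v_A\|^2}\le(1-2\Lambda n/d)^{-|A|/2}.
\]
Summing over the sets $A$, we get $D_k-D_{k-1}\le\Lambda n\varepsilon+C\varepsilon^{-2}\log p$, uniformly in $k$. Thus $D_k=o(p^2)$. Talagrand's (1996) inequality provides a coupling with $\E\|Z_kO-G\|_F^2\le2D_k$.
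\end{proof}

For $\kappa>0$ this proves the proposition, with $c_1=\kappa/(2\Lambda)$. From now on $\kappa=0$ and $c_0$ is small.

For positive semidefinite $n\times n$ matrices, the Bures distance $d(A,A')$ is the minimum of $\|Y-Y'\|_F$ over factorizations $A=YY^\T$ and $A'=Y'Y'^\T$. It does not depend on the number of columns used, provided this is at least $n$. It is a metric, and appending columns shows that $d(A+A'',A'+A'')\le d(A,A')$.

For random matrices, write $A\approx A'$ if some coupling has $\E\,d(A,A')^2=o(p^2)$. This relation is transitive, and it is preserved by adding an independent positive semidefinite matrix. Let $\cA_k$ and $\cW_k$ denote $YY^\T$ for an $n\times k$ matrix $Y$ with i.i.d.\ entries of density $\varrho$ and $\varphi$, respectively. The terms of each sum below are independent.

\begin{lemma}
\label{lem:free}
Let $m/n\to b>0$ and $m'/n\to a$. If $a$ is large enough in terms of $b$ and $t$, there is a positive semidefinite random matrix $\mathcal R$ with $t\cW_{m'}\approx\cW_m+\mathcal R$.
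\end{lemma}

\begin{proof}
The limiting spectral laws of $t\cW_{m'}/n$ and $\cW_m/n$ have $R$-transforms $at/(1-tz)$ and $b/(1-z)$. We show, following Bercovici and Voiculescu (1995), that the difference is the $R$-transform of a law on $(0,\infty)$. After subtracting the mean $at-b$ and rescaling by $s=(at^2-b)^{1/2}$, the difference becomes $z+e(z)$, with
\[
e(z)=\sum_{j\ge2}(at^{j+1}-b)\,s^{-j-1}z^j .
\]
This function tends to zero uniformly on $|z|\le3$ as $a\to\infty$. Let $F(z)=1/z+z+e(z)$. Then
\[
\frac{{\rm Im}\,F(re^{i\phi})}{\sin\phi}=r-\frac1r+\frac{{\rm Im}\,e(re^{i\phi})}{\sin\phi}.
\]
As $e$ has real coefficients, the last term is smooth on $1/2\le r\le2$. It is uniformly small there, together with its derivative in $r$. The expression therefore has a unique zero $r(\phi)$, which is smooth in $\phi$ and close to $1$.

In the domain $\Omega=\{re^{i\phi}:r<r(\phi)\}$, the function $F$ has one simple pole, and it maps $\partial\Omega$ into $[-3,3]$. By the argument principle, each $w\notin[-3,3]$ has exactly one preimage $\gamma(w)\in\Omega$. The function $\gamma$ is analytic, and $\gamma(w)\sim1/w$ at infinity. It is real exactly when $w$ is real, so it maps the upper half-plane into the lower one. Hence $\gamma$ is the Cauchy transform of a law on $[-3,3]$ with $R$-transform $z+e(z)$. Undoing the normalization gives a law $\nu$ supported in $at-b+[-3s,3s]$. This interval lies in $(0,\infty)$ for large $a$.

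Let $\mathcal R/n$ have Haar eigenvectors, and the quantiles of $\nu$ as eigenvalues. Independent orthogonally invariant matrices are asymptotically free (Collins and \'Sniady, 2006). So $(\cW_m+\mathcal R)/n$ and $t\cW_{m'}/n$ have the same limiting spectral law. Both are orthogonally invariant, and we may couple them so that they share their eigenvectors, in the order of the eigenvalues. If $\xi_i$ and $\xi_i'$ are the ordered eigenvalues of $\cW_m+\mathcal R$ and $t\cW_{m'}$, then
\[
\E\,d^2\le\E\sum_i\big(\sqrt{\xi_i}-\sqrt{\xi_i'}\big)^2\le\E\sum_i|\xi_i-\xi_i'|=o(n^2).
\]
The last step uses that both operator norms are $O(n)$ in $L^2$.
\end{proof}

Let $k=\lfloor p/2\rfloor$, $k'=p-k$ and $m=\lceil4\Lambda n\rceil$. Take $c_0$ so small that $k'\ge m$ and that Lemma~\ref{lem:free} applies with $m'=k-n$.

Write the first $k$ columns of $Z$ as $Y+\sqrt t\,G$, where the entries of $Y$ are copies of $\zeta$. Given $Y$, rotate $\RR^k$ so that the last $k-n$ columns of $Y$ vanish. The rotated $G$ is still Gaussian and independent of $Y$. Hence $\cA_k$ has the law of $\mathcal C+t\cW_{k-n}$ for some positive semidefinite $\mathcal C$. By Lemma~\ref{lem:free}, $\cA_k\approx\mathcal C+\mathcal R+\cW_m$. Two applications of Lemma~\ref{lem:chain} now give
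\begin{align*}
ZZ^\T=\cA_k+\cA_{k'}&\approx\mathcal C+\mathcal R+(\cW_m+\cA_{k'})\\
&\approx(\mathcal C+\mathcal R+\cW_m)+\cW_{k'}\approx\cA_k+\cW_{k'}\approx\cW_p .
\end{align*}
Take optimal $n\times p$ factors of the coupled matrices $ZZ^\T$ and $\cW_p$, and multiply both by one independent Haar matrix. The law of such a product depends on the factor only through its Gram matrix. This is therefore the required coupling of $ZO$ and $G$. \qed

\section{Proof of Theorem~\ref{th:graph}}

\paragraph{Lower bound.}
For $0<t'<t$, write $Z=Z'+\sqrt{t'}\,G$ with independent terms. The matrix $Z'/\sqrt{1-t'}$ satisfies Assumption~\ref{ass:noise} for another density, whose constant $\Lambda$ tends to that of $\varrho$ as $t'\to0$. Let $c_\star$ be the supremum over $t'$ of the corresponding constants $c_1$. Then $c_\star>0$ and $c_\star\ge\kappa/(2\Lambda)$.

If $c_0<c_\star$, choose $t'$ for which Proposition~\ref{prop:rotation} applies. In \eqref{eq:rotate} the noise is $Z'O+\sqrt{t'}\,GO$, and $GO$ is a Gaussian matrix independent of $Z^\circ=Z'O$. The first condition of \eqref{eq:hyp} is given by the proposition. The second is the usual norm bound for matrices with independent centered sub-Gaussian entries. Theorem~\ref{th:robust} gives $\liminf R_p^{\rm graph}\ge R_*$.

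\paragraph{Upper bound.}
We use approximate message passing; see Gu and Obuchi (2024) for the Gaussian model. Let $q_{-1}=0$, and for $j\ge0$ set
\[
s_j=\cl+\cu M(q_{j-1}),\quad a_j=\frac\lambda{1+\lambda s_j},\quad b_j=\cu\big(1-M(q_{j-1})\big),\quad q_j=\lambda a_js_j .
\]
Since $M$ is increasing, $q_j$ increases to $q_*$. With $A=X/\sqrt p$, $u^{-1}=0$ and $v^0=(y_{[l]},0)$, iterate
\[
u^j=a_j(A^\T v^j-b_ju^{j-1}),\qquad f^j=Au^j-a_jv^j,\qquad v^{j+1}=(y_{[l]},\tanh f^j_{[u]}).
\]
State evolution for Lipschitz iterations with independent side information holds for rectangular matrices with independent, centered, uniformly sub-Gaussian entries of equal variance. Its limits are the same as for Gaussian entries (Wang et al., 2024). The signal enters only through the scalars $y^\T v^j/p$ and $\mu^\T u^j/\sqrt p$. As $\|A\|=O_P(1)$, these can be replaced inductively by their limits, at a cost $o_P(\sqrt p)$ in the iterates.

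Using $\E\tanh^2(q+\sqrt q\,g)=M(q)$, the entries of $u^j/a_j$ have the empirical law of $s_j\sqrt p\,\mu_i+\sqrt{s_j}\,g$ in the limit. Those of $f^j$ have the limiting law of $q_jy_i+\sqrt{q_j}\,g$. The error of ${\rm sign}(f^j_{[u]})$ thus tends to $\Phi(-\sqrt{q_j})$.

The limiting laws of the entries of $v^j$ and $Au^j$ are symmetric, so their empirical means vanish. By induction, replacing $A$ by $PA$ changes each iterate by $o_P(\sqrt p)$, and the limiting error is unchanged. After this replacement, $f^j$ depends on $X$ only through
\[
PXX^\T P=-\tfrac12P\,\big\{\|x_i-x_{i'}\|^2\big\}_{i,i'}\,P .
\]
The classifier is therefore graph-based. Letting $j\to\infty$ ends the proof. \qed

\section{Proofs of the Remaining Results}

We have $\psi(x)=(x-\E[\zeta\,|\,\zeta+\sqrt t\,g=x])/t$. Since $\zeta$ is bounded, $\psi'$ and $\psi''$ are bounded. For $z\sim\varrho$, integration by parts gives $\E\psi(z)=0$ and $\E\psi'(z)=J$.

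\subsection{Proposition~\ref{prop:score} and Corollary~\ref{cor:gap}}

As $a\to0$, the variable $\psi(z+a)$ has mean $Ja+O(a^2)$ and variance $J+O(|a|)$, and it is uniformly sub-Gaussian. Also $\|\mu\|_\infty\to0$ in probability. Given $\mu$ and $y$, the $\theta_j$ are thus independent, with mean $J\mu_j+O(\mu_j^2)$ and variance $(J+o_P(1))/\nl$. In probability,
\[
\theta^\T\mu\to J\lambda,\qquad\|\theta\|^2\to J^2\lambda+J/\cl,\qquad\|\theta\|_\infty\to0 .
\]
For unlabelled $i$, Lyapunov's theorem applied conditionally on $(\theta,\mu,y_i)$ shows that $y_i\theta^\T\psi(x_i)$ converges in law to $\mathcal N(J^2\lambda,\,J^3\lambda+J^2/\cl)$. This proves the proposition.

For the corollary, let $\zeta=\pm\sqrt{1-t}$ with equal probabilities. By Cauchy--Schwarz, $J\ge(\E\phi'(z))^2/\E\phi(z)^2$ for $\phi(x)=\sin(\pi x/\sqrt{1-t})$. Hence $J\to\infty$ as $t\to0$. Fix $t$, and take
\[
\cl=\cu=c<\min(c_\star/2,1/J),\qquad\lambda=(cJ)^{-1/2}.
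\]
Then $q_*\le2c\lambda^2=2/J$, while $q_J=J/(1+\sqrt{cJ})\ge J/2$. It remains to choose $t$ small. \qed

\subsection{Proposition~\ref{prop:large}}

For an $m\times p$ matrix $Y$, put
\[
a(Y)=\frac{\|\psi(Y)\|_F}{\sqrt{mp}},\qquad b(Y)=\frac1{mp}\sum_{i,j}\psi'(Y_{ij}).
\]
Both functions are $C/\sqrt{mp}$-Lipschitz. For an orthogonal matrix $R$ and a noise vector $z$, let $\bar a(R)^2=\E\|\psi(Rz)\|^2/p$ and $\bar b(R)=\E\sum_j\psi'((Rz)_j)/p$. Note that $\bar a(I)=\sqrt J$ and $\bar b(I)=J$.

A Gaussian convolution of a compactly supported law on $\RR$ satisfies a logarithmic Sobolev inequality (Zimmermann, 2013). Let $Y$ have i.i.d.\ entries of density $\varrho$, and fix $\varepsilon>0$ and $R$. By tensorization and concentration, for large $p$,
\begin{equation}
\label{eq:conc}
\PP\big(|a(YR^\T)-\bar a(R)|+|b(YR^\T)-\bar b(R)|>\varepsilon\big)\le4e^{-\varepsilon^2mp/C}.
\end{equation}

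Split the labelled sample into two halves. Let $Y$ be the noise matrix of the points with label $+1$ in the first half. With probability tending to one, it has $m\ge\nl/5$ rows and $\|Y\|_F\le2\sqrt{mp}$. Let $\bar Y$ be $Y$ with the mean row subtracted. This is also the matrix of the centered data points, it does not involve $\mu$, and $\|Y-\bar Y\|_F=O_P(\sqrt p)$.

The orthogonal group has an $(\varepsilon/C)$-net of size $(3C/\varepsilon)^{p^2}$ in operator norm. Take $\cl$ large in terms of $\varepsilon$ and apply a union bound to \eqref{eq:conc}. With probability tending to one, $a(\bar YR^\T)$ and $b(\bar YR^\T)$ are then within $2\varepsilon$ of $\bar a(R)$ and $\bar b(R)$ for all $R$.

The learner reconstructs the points from their distances and rotates them at random. It then holds the vectors $Ox_i$ up to a common translation, where $O$ is Haar and independent of the data. Using only $\bar YO^\T$, it selects an orthogonal $\hat R$ such that $R=\hat RO$ satisfies
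\[
|a(\bar YR^\T)-\sqrt J|\le2\varepsilon,\qquad|b(\bar YR^\T)-J|\le2\varepsilon ,
\]
and takes $\hat R=I$ if there is none. On the event above, $\hat R=O^\T$ qualifies, and any qualifying choice has $\bar a(R)$ and $\bar b(R)$ within $4\varepsilon$ of $\sqrt J$ and $J$. The matrix $R$ is independent of $\mu$, of the second half and of the unlabelled points.

Let $\mu+e$ and $e'$ be the half-difference and the half-sum of the two class means in the second half. Given typical labels, $e$ and $e'$ are centered with covariance $O(1/\nl)I_p$. An unlabelled point $x=y\mu+z$ is classified by the sign of
\[
\big(R(\mu+e)\big)^\T\psi\big(R(x-e')\big),
\]
which the learner can compute. Let $v=R\mu$. The score differs from $v^\T\psi(Rx)$ by at most $C\|\mu+e\|\|e'\|+|(Re)^\T\psi(Rx)|$. Since $e$ is independent of $(R,x)$, this has mean $O(\cl^{-1/2})$. By Taylor's formula,
\[
v^\T\psi(Rx)=v^\T\psi(Rz)+y\sum_jv_j^2\,\psi'((Rz)_j)+O\Big(\sum_j|v_j|^3\Big).
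\]
The vector $v$ is uniform on its sphere and independent of $(R,z)$. Apply \eqref{eq:conc} with $m=1$ to the row $z^\T$. Conditionally on $(R,z)$, the first term is asymptotically centered Gaussian with variance $\lambda J+O(\varepsilon)$. The second is $y(\lambda J+O(\varepsilon))+o_P(1)$, and the third tends to zero. Letting $p\to\infty$, then $\cl\to\infty$, then $\varepsilon\to0$, the error tends to $\Phi(-\sqrt{J\lambda})$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

J.~Barbier, F.~Camilli, J.~Ko and K.~Okajima. On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974, 2024.

J.~Barbier, F.~Camilli, M.~Mondelli and Y.~Xu. Information limits and Thouless--Anderson--Palmer equations for spiked matrix models with structured noise. arXiv:2405.20993, 2024.

H.~Bercovici and D.~Voiculescu. Superconvergence to the central limit and failure of the Cram\'er theorem for free random variables. \emph{Probab. Theory Related Fields}, 1995.

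S.~Bubeck and S.~Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. \emph{Int. Math. Res. Not.}, 2018.

F.~Camilli and M.~M\'ezard. Matrix factorization with neural networks. \emph{Phys. Rev. E}, 2023.

Q.~Chen, R.~Skerk, J.~Barbier, F.~Camilli, J.~Ma and H.~Zhang. Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. arXiv:2610.16797, 2026.

B.~Collins and P.~\'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.}, 2006.

A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.

A.~Ghosh, B.~Yu, M.~Warmuth and P.~Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967, 2026.

X.~Gu and T.~Obuchi. Analysis of high-dimensional Gaussian labeled-unlabeled mixture model via message-passing algorithm. arXiv:2411.19553, 2024.

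D.~Guo, S.~Shamai and S.~Verd\'u. Additive non-Gaussian noise channels: mutual information and conditional mean estimation. \emph{IEEE ISIT}, 2005.

F.~Krzakala, J.~Xu and L.~Zdeborov\'a. Mutual information in rank-one matrix estimation. \emph{IEEE ITW}, 2016.

M.~Lelarge and L.~Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792, 2019.

X.~Mai and R.~Couillet. A random matrix analysis and improvement of semi-supervised learning for large dimensional data. \emph{J. Mach. Learn. Res.}, 2018.

X.~Mai and R.~Couillet. Consistent semi-supervised graph regularization for high dimensional data. arXiv:2006.07575, 2020.

C.~M\'easson, A.~Montanari, T.~Richardson and R.~Urbanke. The generalized area theorem and some of its consequences. \emph{IEEE Trans. Inf. Theory}, 2009.

A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 2008.

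A.~Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \emph{ICML}, 2004.

M.-T.~Nguyen and R.~Couillet. Asymptotic Bayes risk of semi-supervised multitask learning on Gaussian mixture. arXiv:2303.02048, 2023.

A.~Perry, A.~Wein, A.~Bandeira and A.~Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.}, 2018.

Y.~Polyanskiy and Y.~Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inf. Theory}, 2016.

M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.

T.~Wang, X.~Zhong and Z.~Fan. Universality of approximate message passing algorithms and tensor networks. \emph{Ann. Appl. Probab.}, 2024.

D.~Zimmermann. Logarithmic Sobolev inequalities for mollified compactly supported measures. \emph{J. Funct. Anal.}, 2013.

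\endgroup
\end{document}
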